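# Optimal Linearization of Systems of Separation Constraints in ℝ²: Near-Linear Formulations and the Minimum Number of Pieces

Claude

*Autonomous unpublished manuscript*

## Abstract

This work considers mixed-integer linear formulations of the requirement that $N$ planar objects do not overlap. The usual formulations treat each pair of objects and have quadratic size. We give an exact formulation of size $O(N\log N)$ for axis-parallel rectangles in a bounded container. For ellipses whose centers, shapes and orientations are all continuous variables, we give a formulation with relative error $\epsilon$ and size $O(N\log(NL/\epsilon))$, where $L$ is the ratio of the container size to the smallest allowed semi-axis. Both bounds are optimal, even against arbitrary mixed-integer convex formulations, when $L$ is at least a constant times $\sqrt N$ and at most polynomial in $N/\epsilon$.

We also determine the number of convex pieces needed for $N$ equal disks: it is $N!\,\epsilon^{-(N-1)/2}$ up to a factor $2^{O(N)}$. An extension shows that any $m$ disjunctions of $p$ linear inequalities in $n$ variables need only $p^{\lfloor n/2\rfloor}(mn\log p)^{O(n)}$ pieces, and that the exponent of $p$ is best possible. An application gives a near-linear formulation of a satellite beam layout problem with freely varying elliptic beams.

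## 1 Introduction

This work is concerned with separation constraints in the plane: $N$ objects, whose positions and possibly shapes are variables, must not overlap. Such constraints make many models non-convex. Examples are floor layout [Huchette et al., 2016], the packing of circles, ellipses and polygons [Khajavirad, 2024; Kallrath and Rebennack, 2014; Berthold et al., 2026], and beam layout for telecommunication satellites [Camino et al., 2019]. A common approach is to approximate them by mixed-integer linear programming (MILP).

The linearization of a single constraint is well understood. Camino et al. [2019] replace a disk by a regular polygon with $p$ sides. Duguet et al. [2022] prove that no polygon with fewer sides achieves the same error $\epsilon$, so that $p=\Theta(\epsilon^{-1/2})$ is optimal. They also extend the method to ellipses of fixed shape. The choice of a side can be modeled with $O(\log p)$ binary variables [Vielma and Nemhauser, 2011]. Repeated rotations make the whole formulation logarithmic [Ben-Tal and Nemirovski, 2001; Dong and Luo, 2018].

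These results do not say how small the formulation of a whole model can be. All the MILP formulations of non-overlap that we know, including the recent ones studied by Fravel and Hildebrand [2026], have constraints for every pair of objects. With elliptic beams, Duguet et al. [2022] must also list the allowed shapes and orientations, and they identify model size as the limit of their approach. Nonlinear models of linear size exist [Birgin et al., 2017], but they place the pairwise conditions inside non-convex functions.

A related question is the number of convex pieces needed to cover the feasible set. For rectangles, Silvanus and Vygen [2017] show that $N!\,2^{\Theta(N)}$ systems of pairwise relations are necessary and sufficient. Each of their systems still has one relation per pair. For general polyhedral obstacles, Aronov et al. [2025] bound the number of faces of the arrangement. Its cells are not convex, however, and a polyhedron can need far more convex pieces than it has faces [Chazelle, 1984].

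This article has three main contributions.

First, we show that the quadratic size is unnecessary. In a bounded container, non-overlap has an exact MILP formulation of size $O(N\log N)$ for axis-parallel rectangles. It has a formulation with error $\epsilon$ and size $O(N\log(NL/\epsilon))$ for variable ellipses, and for variable convex polygons with a bounded number of vertices. Here the container has side $2L$ and each object contains a unit disk. For rectangles and ellipses, we prove matching lower bounds when $L$ is at least a constant times $\sqrt N$ and at most polynomial in $N/\epsilon$.

Second, we extend the minimality theorem of Duguet et al. [2022] from two equal disks to $N$. The pairwise linearization offers $p^{N(N-1)/2}$ choices of sides. The minimum number of pieces is $N!\,p^{N-1}$, up to a factor $2^{O(N)}$.

Third, we treat arbitrary systems of $m$ disjunctions with $p$ terms in $n$ variables. The obvious bounds on the number of pieces are $p^m$ and, by counting cells of a hyperplane arrangement, $(mp+1)^n$. We prove that the right exponent of $p$ is $\lfloor n/2\rfloor$ whenever $m\ge\lfloor n/2\rfloor$.

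The first construction combines the plane sweep of Shamos and Hoey [1976] with the idea of checking a data structure by matching writes to reads [Blum et al., 1994]. Networks of comparators were used in formulations by Goemans [2015]. The lower bounds use the midpoint lemma of Lubin et al. [2022]. Other borrowed ideas are credited where they occur.

Section 2 proves the results on non-overlap. Section 3 treats arbitrary systems and equal balls in higher dimension. Section 4 applies the method to beam layout, and Section 5 concludes.

## 2 Linearization of Non-Overlap Constraints

This section fixes the notions of formulation and error, describes the method, and proves its minimality. Throughout, $\log$ is in base 2, $0<\epsilon\le 1/4$, and $D$ is the unit disk.

### 2.1 Formulations and Approximation Error

**Definition 2.1.** Let $F\subset F'\subset X\subset\mathbb R^n$. A *formulation* of $(F,F')$ with $k$ integer variables is a convex set $Q\subset\mathbb R^{n}\times\mathbb R^{n'}\times\mathbb R^k$ such that
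$$F\subset\{x\in X:\ (x,y,z)\in Q\text{ for some }y\in\mathbb R^{n'},\ z\in\mathbb Z^k\}\subset F'.$$
It is *linear* if $Q$ is given by linear constraints. Its *size* is then its total number of variables, constraints and nonzero coefficients. It is *exact* if $F=F'$.

The domain $X$ is the range in which the rest of the model keeps the variables. Real coefficients, such as cosines, are allowed. All the integer variables in our constructions are binary.

A *body* is a compact convex subset of $\mathbb R^2$ with nonempty interior. Two bodies *overlap* if their interiors meet. For a body $K$ with a reference point $c\in K$, put $K^\lambda=c+\lambda(K-c)$. A formulation of non-overlap has *error* $\epsilon$ if it accepts every non-overlapping family $(K_i)$ in the domain, and accepts a family in the domain only if the bodies $K_i^{1-\epsilon}$ do not overlap. Applying it to slightly enlarged bodies gives a version that accepts only feasible families.

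**Lemma 2.2** (midpoint lemma, Lubin et al. [2022]). *Let $W\subset F$ be finite. Suppose that the midpoint of any two distinct points of $W$ lies in $X\setminus F'$. Then every formulation of $(F,F')$ has at least $\log|W|$ integer variables. Every cover of $F$ by convex subsets of $F'$ has at least $|W|$ members.*

*Proof.* If two points of $W$ had lifts whose integer parts agree modulo 2, their midpoint would be accepted. Likewise, no convex subset of $F'$ contains two points of $W$. □

A *switch* is a binary variable that selects one of two systems of linear constraints on bounded variables. The big-M method models it with size proportional to that of the two systems. We use four standard devices.

**Permutations.** Any permutation of $s$ items can be realized by a fixed network of at most $s\lceil\log s\rceil$ switches, each of which exchanges two items or leaves them in place [Waksman, 1968; Beauquier and Darrot, 2002]. Thus the condition that one list of $s$ bounded vectors of $\mathbb R^q$ is a permutation of another has an exact formulation of size $O(qs\log s)$.

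**Rotations.** The angles $\sum_{j=1}^J\pm\pi/2^j$ are the odd multiples of $\pi/2^J$ in $(-\pi,\pi)$. With $J$ switches and size $O(vJ)$, we can therefore rotate $v$ bounded vectors by a common angle chosen from this grid. Omitting $j=1$ restricts the grid to $(-\pi/2,\pi/2)$.

**Norm estimates.** Given a bounded $y\in\mathbb R^2$, rotate it in this way to $(s,s')$, with $J\ge2$, and require $|s'|\le s\tan(\pi/2^J)$. This is always feasible. With $J=O(\log(2/\eta))$ it implies
$$(1-\eta)\|y\|\le s\le\|y\|.\tag{1}$$
This is essentially the construction of Dong and Luo [2018].

**Circuits.** An AND gate with inputs $a,b\in\{0,1\}$ is modeled by $0\le y\le a$, $y\le b$ and $y\ge a+b-1$, with $y$ continuous. A NOT gate is $y=1-a$. Hence a polynomial-time function of $k$ bits can be modeled with $k$ binary variables and polynomial size [Valiant, 1982]. Its output bits can control switches and multiply bounded variables.

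### 2.2 Method Description

For bodies $K$ and $K'$, write $K\prec K'$ if some unit vector $u$ with $u_2\ge0$ satisfies $u\cdot y\le u\cdot y'$ for all $y\in K$ and $y'\in K'$.

Suppose that the vertical line at abscissa $t$ meets the interiors of both bodies. Then a separating line cannot be vertical. So $K\prec K'$ implies that the section of $K$ at $t$ lies below that of $K'$, and both sections have positive length. If moreover two such bodies do not overlap, exactly one of $K\prec K'$ and $K'\prec K$ holds.

Each object $i$ is described by a vector $w_i$, called its *label*, which determines a body $K(w_i)$. It also has an interval $[\ell_i,r_i]\subset(-T,T)$, with $\ell_i<r_i$, contained in the projection of $K(w_i)$ on the first axis. Let $\bot\neq\top$ be two further labels, different from every $w_i$.

Introduce four free vectors $a_i,b_i,a_i',b_i'$ for each object. They are meant to be the labels of its lower and upper neighbors at abscissas $\ell_i$ and $r_i$. Form two lists of $3N+1$ triples:
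$$\begin{array}{lllll}
\text{openings:}&(\bot,\top,-T),&(a_i,w_i,\ell_i),&(w_i,b_i,\ell_i),&(a_i',b_i',r_i);\\
\text{closings:}&(\bot,\top,T),&(a_i,b_i,\ell_i),&(a_i',w_i,r_i),&(w_i,b_i',r_i).
\end{array}\tag{2}$$
The first two entries of a triple are its *pair*, and the third is its *time*.

**Definition 2.3.** A *certificate* is a choice of the free vectors together with a bijection from openings to closings. Matched triples must have the same pair, and the opening time must be at most the closing time.

The free vectors are not required to be labels of objects. This is what avoids a choice among $N$ objects for each of them.

**Lemma 2.4.**

1. *If the bodies $K(w_i)$ do not overlap, there is a certificate in which every pair is $(\bot,\top)$, $(\bot,w_j)$, $(w_j,\top)$ or $(w_j,w_k)$. In the last case, $K(w_j)\prec K(w_k)$ and $(\ell_j,r_j)\cap(\ell_k,r_k)\ne\emptyset$.*
2. *Suppose there is a certificate in which $K(w_j)\prec K(w_k)$ for every pair of the form $(w_j,w_k)$. Then the bodies $K(w_i)\cap([\ell_i,r_i]\times\mathbb R)$ do not overlap.*

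*Proof.* 1. Start from the list $(\bot,\top)$. Insert $w_i$ at time $\ell_i$ and delete it at time $r_i$, performing deletions first in case of ties. The open intervals of the objects in the list always have a common point, so these objects are totally ordered by $\prec$. Keep them in this order between $\bot$ and $\top$.

Let $a_i,b_i$ be the neighbors of $w_i$ on insertion, and $a_i',b_i'$ its neighbors on deletion. Then (2) records exactly when two labels become adjacent and when they cease to be. Match the two ends of each period of adjacency.

2. Fix $t\in(-T,T)$ different from all the times. Call $i$ *active* if $\ell_i<t<r_i$. Let $\Gamma$ be the directed multigraph whose arcs are the pairs opened before $t$ and closed after $t$.

Every closing before $t$ is matched to an opening before $t$. Thus the multiset of arcs is the multiset of pairs opened before $t$ minus the multiset of pairs closed before $t$. In formal sums, the tails of the arcs add up to
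$$[\bot]+\sum_{\ell_i<t}\big([a_i]+[w_i]-[a_i]\big)+\sum_{r_i<t}\big([a_i']-[a_i']-[w_i]\big)=[\bot]+\sum_{i\text{ active}}[w_i].$$
In the same way, the heads add up to $[\top]+\sum_{i\text{ active}}[w_i]$.

Hence the only vertices of $\Gamma$ are $\bot$, $\top$ and the active labels. The vertex $\bot$ has one outgoing arc and no incoming arc, and the reverse holds for $\top$. Each other label has in-degree and out-degree equal to the number of active objects that carry it.

Along an arc between active labels, the midpoint of the section at $t$ rises strictly, so $\Gamma$ is acyclic. It contains a path from $\bot$ to $\top$. Removing this path leaves a balanced acyclic graph, which has no arc. The active objects therefore have distinct labels and all lie on the path. It follows that their sections at $t$ have disjoint interiors.

An overlap would contain an open disk, and would contradict this for some $t$. □

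A certificate is easy to model. Pass the openings through one permutation network. Then compare the result with the closings, position by position, using linear equations for the pairs and linear inequalities for the times. For bounded labels in $\mathbb R^q$, this has size $O(qN\log N)$. It remains to test $\prec$ on $3N+1$ pairs.

### 2.3 Rectangles, Ellipses and Polygons

An ellipse is written $c+GD$, where $G$ is a $2\times2$ matrix, and we then put $v=2$. A convex polygon with at most $v$ vertices is written $c+\operatorname{conv}\{g_1,\dots,g_v\}$, where the $g_j$ are the columns of a matrix $G$. In both cases the label is $(c,G)$, and all its entries are continuous variables. The domain consists of the labels for which
$$c+D\subset K\subset[-L,L]^2.\tag{3}$$

**Theorem 2.5.** *Let $N\ge2$ and $L\ge1$.*

1. *Non-overlap of $N$ axis-parallel rectangles in $[-L,L]^2$, with variable positions and variable positive side lengths, has an exact linear formulation of size $O(N\log N)$.*
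2. *Non-overlap of $N$ variable ellipses, or of $N$ variable convex polygons with at most $v$ vertices, has a linear formulation with error $\epsilon$ on the domain (3). Its size is $O(vN\log(NL/\epsilon))$.*

*Proof.* Take $T=2L$, and bound the entries of the free vectors by $3L$ in absolute value.

1. The label of a rectangle consists of the coordinates of its four sides, and $[\ell_i,r_i]$ is its horizontal projection. Let $\bot$ and $\top$ be rectangles below and above the container. Require a certificate in which, for each opening, the top of the first rectangle is no higher than the bottom of the second. This is one linear inequality per opening.

The inequality implies $\prec$. It also holds for every pair listed in Lemma 2.4(1). The two parts of that lemma show that the formulation is exact.

2. Put $\eta=\epsilon/3$ and $\lambda=(1-\eta)^2$. The support function of $K-c$ is $h(u)=\|G^Tu\|$ for an ellipse and $h(u)=\max_j(G^Tu)_j$ for a polygon. Given $G^Tu$, we can model an *estimate* $s$ with $(1-\eta)h(u)\le s\le h(u)$. For ellipses we use (1). For polygons we model the maximum exactly with $v$ binary variables.

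Let $s_i^+$ and $s_i^-$ be estimates of $h_i(e_1)$ and $h_i(-e_1)$, and set
$$\ell_i=c_{i,1}-\lambda s_i^-,\qquad r_i=c_{i,1}+\lambda s_i^+.$$
This interval is contained in the projection of $K_i^\lambda$. It contains the projection of $K_i^{1-\epsilon}$, because $(1-\eta)^3\ge1-\epsilon$. Take $\bot=((0,-3L),0)$ and $\top=((0,3L),0)$.

Choose $J=O(\log(L/\epsilon))$ with $\pi/2^J\le\eta/(5L)$. Require a certificate, and impose the following test on the pair $((c,G),(c',G'))$ of each opening.

Rotate $c'-c$ and the columns of $G$ and $G'$ by a common grid angle in $(-\pi/2,\pi/2)$. The second coordinates of the results are $u\cdot(c'-c)$, $G^Tu$ and $G'^Tu$, for a unit vector $u$ with $u_2>0$. With estimates $s$ of $h(u)$ and $s'$ of $h'(-u)$, require
$$u\cdot(c'-c)\ge(1-\eta)(s+s').\tag{4}$$
Each test has size $O(vJ)$, which gives the stated total.

Suppose that the system is feasible. For a pair of object labels, (4) gives $u\cdot(c'-c)\ge\lambda(h(u)+h'(-u))$, that is, $K^\lambda\prec K'^\lambda$. Apply Lemma 2.4(2) to the bodies $K_i^\lambda$. Their truncations contain the bodies $K_i^{1-\epsilon}$, which therefore do not overlap.

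Conversely, suppose that the $K_i$ do not overlap, and take the certificate of Lemma 2.4(1). Pairs involving $\bot$ or $\top$ pass the test with a grid direction closest to $e_2$.

For any other pair, let $u_0$ witness $K\prec K'$, and choose a grid direction $u$ with $\|u-u_0\|\le\eta/(5L)$. The three functions $u\cdot(c'-c)$, $h(u)$ and $h'(-u)$ are $3L$-Lipschitz. Also $h(u)\ge1$ and $h'(-u)\ge1$ by (3). Thus
$$u\cdot(c'-c)\ge h(u)+h'(-u)-2\eta\ge(1-\eta)\big(h(u)+h'(-u)\big),$$
and (4) holds. □

### 2.4 Minimality of the Size

The lower bounds come from chains of touching disks of diameter 1. Put
$$\mu=\max\{1,\lfloor1/(80\sqrt\epsilon)\rfloor\}\ \ge\ 1/(160\sqrt\epsilon).$$

**Proposition 2.6.** *For $t\ge2$, there are $t!\,\mu^{t-1}$ configurations of $t$ labeled points in $[0,t]\times[-1/4,1/4]$ with the following properties. In each configuration, all distances are at least 1. The midpoint of any two distinct configurations has two points at distance less than $1-\epsilon$.*

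*Proof.* Suppose first that $\mu\ge2$. Put $\alpha=1/20$, $\delta=4\sqrt\epsilon$ and $h=\cos2\alpha$. Build a chain $(x_j,y_j)$, $0\le j<t$, from the origin by unit steps $(\cos\theta,\sin\theta)$. Each angle $\theta$ is a multiple of $\delta$ and obeys two rules:

- $|\theta|\in[2\alpha,3\alpha)$ if $x_j\ge jh$, and $|\theta|\in[\alpha,2\alpha)$ otherwise;
- $\theta<0$ if $y_j\ge0$, and $\theta>0$ otherwise.

There are at least $\mu$ choices at each step, and we keep $\mu$ of them. By induction,
$$|x_j-jh|\le1-\cos3\alpha<0.012,\qquad|y_j|\le0.15.\tag{5}$$
Non-consecutive points are at distance at least $2\cos3\alpha>1$. If $\mu=1$, use only the straight chain, which satisfies (5) with $h=1$. Now label the points of each chain in all $t!$ ways.

Consider two distinct chains with the same labeling. At the first step where they differ, their angles differ by at least $\delta$. The corresponding step of their midpoint has length at most $\cos(\delta/2)<1-\epsilon$.

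Consider next two different labelings, which put label $i$ at positions $\pi(i)$ and $\pi'(i)$. The $t$ integers $\pi(i)+\pi'(i)$ lie in $[0,2t-2]$. If they differed pairwise by at least 2, they would be $0,2,\dots,2t-2$. Induction from the smallest would then give $\pi=\pi'$.

So two of these integers differ by at most 1. By (5), the corresponding points of the midpoint differ by at most $0.524$ horizontally and $0.3$ vertically. Their distance is less than $3/4\le1-\epsilon$. □

**Theorem 2.7.** *There is a constant $C$ such that the following holds for $N\ge4$ and $L\ge C\sqrt N$.*

1. *Every exact formulation for the rectangles of Theorem 2.5 has $\Omega(N\log N)$ integer variables.*
2. *Every formulation with error $\epsilon$ for the ellipses of Theorem 2.5 has $\Omega(N\log(N/\epsilon))$ integer variables, even if all the ellipses are unit disks.*

*In particular, the minimum size is $\Theta(N\log N)$ for rectangles. For ellipses it is $\Theta(N\log(N/\epsilon))$ when also $L\le(N/\epsilon)^{O(1)}$.*

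*Proof.* Put $t=\lfloor\sqrt N\rfloor$ and $s=\lfloor N/t\rfloor$. Place $s$ fixed groups of $t$ disks on rows at mutual distance 2, and fix the remaining disks on one more row. On each of the $s$ rows, choose a configuration of Proposition 2.6 independently. After scaling by 2, everything fits in a square of side $O(\sqrt N)$.

Lemma 2.2 then requires $s\log(t!\,\mu^{t-1})=\Omega(N\log(N/\epsilon))$ integer variables. For rectangles, use straight chains of unit squares, which give $s\log t!$. □

### 2.5 Minimum Number of Pieces for Equal Disks

For equal disks, both leading terms can be determined. Define
$$\mathcal D^\lambda=\{c\in(\mathbb R^2)^N:\ \|c_i-c_j\|\ge\lambda\text{ for all }i\ne j\}.$$
Let $\nu(N,\epsilon)$ be the least number of convex subsets of $\mathcal D^{1-\epsilon}$ that cover $\mathcal D^1$.

**Theorem 2.8.** *There is a constant $C$ such that, for all $N\ge2$,*
$$N!\Big(\frac1{160\sqrt\epsilon}\Big)^{N-1}\le\nu(N,\epsilon)\le N!\Big(\frac C{\sqrt\epsilon}\Big)^{N-1}.$$
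*Suppose that the centers range over a box containing $[0,N]\times[-1,1]$. Then the minimum number of integer variables in a formulation with error $\epsilon$ is*
$$\log N!+\frac{N-1}2\log\frac1\epsilon\pm O(N).$$
*This number is attained, up to the $O(N)$ term, by a linear formulation of size polynomial in $N$ and $\log(1/\epsilon)$.*

*Proof.* The lower bounds follow from Lemma 2.2 and Proposition 2.6 with $t=N$.

For the upper bounds, let $J$ be the least integer with $4^{-J}\le\epsilon$. We encode each $c\in\mathcal D^1$ with $\log N!+(N-1)J+O(N)$ bits. From the code, we compute in polynomial time vectors $u_{ij}$ of norm at most 1 such that
$$u_{ij}\cdot(c_j-c_i)\ge1-\epsilon\qquad(i<j).\tag{6}$$
For fixed $u_{ij}$, these inequalities define a polyhedron contained in $\mathcal D^{1-\epsilon}$, which proves the bound on $\nu$. The circuit device then gives the formulation. On an invalid code, the circuit outputs $u_{ij}=0$, making (6) infeasible.

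*Step 1: distant pairs.* Place the centers in the half-open cells of the unit grid. A cell holds at most four centers. Call two centers *near* if their column indices differ by at most 1 and so do their row indices. The graph $H$ of near pairs has degree at most 35, and near centers are at distance less than 3.

Record the order of the centers by column and then by row. For consecutive centers in this order, record whether the column index increases by $0$, by $1$ or by more.

Next, for each two consecutive columns that are not both empty, merge their lists by row. Record the column of each entry of the merged list, and whether its row index exceeds that of the previous entry by $0$, by $1$ or by more. Each center occurs in two merged lists, so this step uses $\log N!+O(N)$ bits in all.

These data determine $H$. For every pair outside $H$, they also determine a vector $u_{ij}\in\{\pm e_1,\pm e_2\}$ with $u_{ij}\cdot(c_j-c_i)>1$.

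*Step 2: clusters.* The *level* of an edge $ij$ of $H$ is the largest $t\in\{0,\dots,J\}$ such that
$$\|c_j-c_i\|\le1+2\cdot4^{-t}.$$
A *$t$-cluster* is a connected component of the graph formed by the edges of level at least $t$. The $(J+1)$-clusters are single points.

Choose a spanning forest of $H$ greedily by decreasing level. Its edges of level at least $t$ span the $t$-clusters. Record the forest as a subset of the edges of $H$, using $O(N)$ bits, and record the levels of its edges.

For $t=J+1,J,\dots,0$, the decoder computes points $y_i^t$ with the following property. For each $t$-cluster $\Gamma$ there is a translation $\tau_\Gamma$, unknown to the decoder, such that
$$\|y_i^t-(c_i-\tau_\Gamma)\|\le2^{-t}/4\qquad(i\in\Gamma).\tag{7}$$
This hierarchical rounding is in the spirit of Indyk and Wagner [2017]. Start with $y_i^{J+1}=0$.

Given the points $y^{t+1}_i$, consider one $t$-cluster. The forest edges of level $t$ join its $(t+1)$-clusters into a tree. For each such subcluster $\Gamma$, round $\tau_\Gamma$ to a nearest point $\hat\tau_\Gamma$ of the lattice $2^{-t-3}\mathbb Z^2$. For each edge of the tree, record the difference of the rounded translations at its two ends.

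The decoder then knows all the differences $\hat\tau_\Gamma-\hat\tau_{\Gamma_0}$, where $\Gamma_0$ is a fixed subcluster. It sets
$$y_i^t=y_i^{t+1}+\hat\tau_\Gamma-\hat\tau_{\Gamma_0}\qquad(i\in\Gamma).$$
The old error and the rounding error are each at most $2^{-t}/8$. So (7) holds with the translation $\hat\tau_{\Gamma_0}$.

For a forest edge $ij$ of level $t$, recording the difference amounts to recording $y_j^t-y_i^t$. This vector lies in a known translate of $2^{-t-3}\mathbb Z^2$. By (7), it is within $O(2^{-t})$ of the unit circle.

Its coordinate of smaller absolute value therefore has $O(2^t)$ possible values. Given that coordinate, the other has $O(1)$ possible values, which are computable in polynomial time. The level and the difference together have $\sum_{t\le J}O(2^t)=O(2^J)$ possible values. Each of the at most $N-1$ forest edges thus costs $J+O(1)$ bits.

*Step 3: near pairs.* Let $ij$ be any edge of $H$, and let $t$ be its level. The decoder finds the largest $t'$ for which $i$ and $j$ are in one $t'$-cluster. Then $t'\ge t$.

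Put $y=y_j^{t'}-y_i^{t'}$ and $z=c_j-c_i$. By (7), $\|y-z\|\le2^{-t}/2$, while $\|z\|\ge1$. Hence the vector $u=y/\|y\|$ satisfies
$$u\cdot z\ge\sqrt{\|z\|^2-4^{-t}/4}.$$
If $t<J$, then $\|z\|>1+4^{-t}/2$, so $u\cdot z\ge1$. If $t=J$, then $u\cdot z\ge1-\epsilon/4$.

Finally, round $u$ to a dyadic vector $u_{ij}$ of norm at most 1 with $\|u_{ij}-u\|\le\epsilon/6$. Since $\|z\|<3$, inequality (6) follows. □

Theorems 2.5 and 2.8 use different formulations. The first minimizes the total size up to a constant factor. The second minimizes the number of integer variables up to an additive $O(N)$.

## 3 Extensions

Two extensions are given in this section. The first bounds the number of pieces without any packing structure. The second concerns equal balls in higher dimension.

### 3.1 Arbitrary Systems of Disjunctions

Let $f_{e,i}$, for $1\le e\le m$ and $1\le i\le p$, be affine functions on $\mathbb R^n$. Put
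$$F=\{x\in\mathbb R^n:\ \text{for each }e\text{ there is an }i\text{ with }f_{e,i}(x)\ge0\}.\tag{8}$$
A *selection* $\sigma\in\{1,\dots,p\}^m$ defines the piece
$$C_\sigma=\{x:\ f_{e,\sigma_e}(x)\ge0\text{ for all }e\}\subset F.$$

**Theorem 3.1.** *Let $m,n,p\ge2$. The set $F$ is the union of at most $2^k$ pieces $C_\sigma$, where*
$$k=\lfloor n/2\rfloor\log p+O\big(n\log(mn\log p)\big).$$
*For rational data, the part of $F$ in a rational box has an exact linear formulation with $k$ binary variables and size polynomial in the encoding length.*

*For $p\ge3$ and $m\ge\lfloor n/2\rfloor$, some sets of the form (8) need $p^{\lfloor n/2\rfloor}$ convex pieces and $\lfloor n/2\rfloor\log p$ integer variables.*

The proof uses random orders, as in Clarkson and Shor [1989]. Its last encoding step is the argument of Seidel [1995], which Aronov et al. [2025] also use to count faces.

*Proof.* Write $h=(e,i)$, and call the indices with a common $e$ a *group*. The *pattern* of $x$ is $\{h:f_h(x)\ge0\}$. It suffices to find a short code for one selection contained in the pattern of each $x\in F$.

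*Step 1: general position.* Choose one witness point for each pattern, and a box $\Omega$ with all the witnesses in its interior. Add small generic positive constants to the $f_h$. Each witness keeps its pattern and now lies on none of the hyperplanes $f_h=0$. Moreover, any hyperplanes with a common point, including those of $\Omega$, now have independent normals.

For rational data, the witnesses and $\Omega$ can be chosen of polynomial encoding length. The constants can then be distinct powers of one sufficiently small rational number of polynomial length. Steps 2 to 4 use the perturbed functions.

*Step 2: ordering the groups.* Put $\rho=\lceil(n+1)\log(p+1)\rceil$. We order each group so that the following holds for every $y\in\mathbb R^n$ and every $j\ge1$ with $2^{j-1}<p$:

(∗) If none of the first $2^{j-1}$ functions is positive at $y$, then at most $\rho$ of the first $\min\{2^j,p\}$ are positive at $y$.

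Take a uniformly random order, and fix $j$ and the set of functions that are positive at $y$. Condition on this set having $\rho'>\rho$ members in the longer prefix. They all miss the shorter prefix with probability at most $2^{-\rho'}$.

There are at most $(p+1)^n$ possible sets and at most $p$ values of $j$. So (∗) holds with probability at least $1/2$. Renumber each group in such an order.

*Step 3: from a selection to a vertex.* Let $x$ be the witness of a pattern that meets every group. Let $\sigma_e$ be the first $i$ with $f_{e,i}(x)>0$. Consider the polytope
$$Z=\{y\in\Omega:\ f_{e,\sigma_e}(y)\ge0\text{ and }f_{e,i}(y)\le0\text{ for all }e\text{ and all }i<\sigma_e\},$$
and let $v$ be one of its vertices. Exactly $n$ hyperplanes pass through $v$, and all of them come from constraints of $Z$. Let $A$ be the set of indices of those that do not come from $\Omega$.

Mark the members of $A$ of the form $(e,\sigma_e)$. Then $\sigma_e$ is the first index of its group that is marked or whose function is positive at $v$. So $v$ and at most $n$ bits determine $\sigma$.

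*Step 4: encoding the vertex.* At most $n$ groups meet $A$. Record these groups, and record $j_e=\lceil\log\sigma_e\rceil$ for each of them. Let $S$ be the union of their prefixes of lengths $\min\{2^{j_e},p\}$. Then $A\subset S$ and $|S|\le np$. By (∗), the set $Y=\{h\in S:f_h(v)>0\}$ has at most $n\rho$ members.

Number all the indices from $1$ to $mp$. The differences between a member of $A$ and a member of $Y$ are nonzero. Together they have at most $n^2\rho\log(mp)$ prime divisors. Hence some prime $q\le(n\log(mp))^{O(1)}$ divides none of them.

Record $q$ and the residues modulo $q$ of the members of $A$. Let $S'$ consist of the members of $S$ with these residues. Then $A\subset S'$ and $S'\cap Y=\emptyset$. Therefore $v$ is a simple vertex of the polytope
$$P=\{y\in\Omega:\ f_h(y)\le0\text{ for all }h\in S'\},$$
which the decoder knows.

Of the $n$ edges of $P$ at $v$, at least $\lceil n/2\rceil$ are lexicographically increasing, or at least $\lceil n/2\rceil$ are lexicographically decreasing. So $v$ is the lexicographic minimum or maximum of the face spanned by these edges. That face is obtained by making at most $\lfloor n/2\rfloor$ constraints of $P$ tight.

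Record these constraints and one bit for the direction. This takes $\lfloor n/2\rfloor\lceil\log(np+2n+1)\rceil+1$ bits. Everything recorded earlier takes $O(n\log(mn\log p))$ bits, which proves the bound on the number of pieces.

*Step 5: the formulation.* For rational data, the decoder recovers $v$ by linear programming and runs in polynomial time. Model it by a circuit with outputs $\beta_{e,i}$ that indicate the selection. Require $\sum_i\beta_{e,i}=1$ for each $e$. Let $\beta_{e,i}$ switch on the original, unperturbed inequality $f_{e,i}(x)\ge0$. The resulting formulation is exact.

*Step 6: the lower bound.* Take $\lfloor n/2\rfloor$ disjoint pairs of coordinates. Require each pair to lie outside the interior of a regular polygon with $p$ sides, repeating constraints if $m$ is larger. Apply Lemma 2.2 to the $p^{\lfloor n/2\rfloor}$ points in which each pair is the middle of a side, and any remaining coordinate is 0. □

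**Corollary 3.2.** *Let $m,n\ge2$. Consider $m$ constraints $\|z_e(x)\|\ge r_e(x)$ on a rational polytope in $\mathbb R^n$. Here $z_e:\mathbb R^n\to\mathbb R^2$ and $r_e$ are rational affine maps, with $r_e\ge0$ on the polytope.*

*There is a linear formulation that accepts all their solutions and implies $\|z_e(x)\|\ge(1-\epsilon)r_e(x)$ for all $e$. It has*
$$\tfrac12\lfloor n/2\rfloor\log(1/\epsilon)+O\big(n\log(mn\log(1/\epsilon))\big)$$
*binary variables, and size polynomial in the encoding length and $1/\epsilon$. For $m\ge\lfloor n/2\rfloor$, the coefficient of $\log(1/\epsilon)$ cannot be lowered.*

*Proof.* Choose $p=O(\epsilon^{-1/2})$ rational vectors $u_i$ of norm at most 1, with $O(\log(1/\epsilon))$ bits each, such that $\max_iu_i\cdot z\ge(1-\epsilon)\|z\|$ for all $z$. Apply Theorem 3.1 to $f_{e,i}=u_i\cdot z_e-(1-\epsilon)r_e$.

For the lower bound, repeat Step 6 with unit circles, using points at angular distance at least $4\sqrt\epsilon$ on each circle. □

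### 3.2 Equal Balls in Higher Dimension

The sweep of Section 2.2 is planar. For equal balls, a grid can take its place.

**Proposition 3.3.** *Fix $d\ge2$. Non-overlap of $N$ balls of diameter 1 with centers in $[-L,L]^d$, where $L\ge1$, has a linear formulation with error $\epsilon$ and size $O_d(N\log(NL/\epsilon))$.*

*Proof.* Consider the $2^d$ grids of closed cubes of side 2 with offsets in $\{0,1\}^d$. A closed interval of length less than 1 contains at most one integer. So any two centers at distance less than 1 lie in the interior of a common cube of one of the grids. In a feasible configuration, each cube contains at most some constant number $s=s(d)$ of centers.

For each grid, use $O_d(\log(2L))$ binary variables per center to select a cube that contains it. Give the center an integer key that is linear in the cube's coordinates and identifies the cube. Permute the list of keys and centers. Require the keys to be nondecreasing, and to increase by at least 1 between positions $t$ and $t+s$.

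For any two positions less than $s$ apart, estimate the distance between the centers by $d-1$ nested uses of (1) with $\eta=\epsilon/d$. Require the estimate to be at least $1-\epsilon$.

Every feasible configuration satisfies these conditions. Conversely, any two centers at distance less than 1 get the same key in some grid, and are therefore tested. □

Restricting the centers to a plane shows that this size is optimal under the conditions on $L$ in Theorem 2.7.

## 4 Application to the Beam Layout Problem

This section considers the problem of Duguet et al. [2022], with their finite list of beam shapes and angles replaced by the full continuous family.

### 4.1 Problem Definition

Each station $s\in S$ has a position $X_s\in[-L,L]^2$ and a traffic demand $T_s\ge0$. Each beam $b\in B$ is an ellipse $c_b+G_bD$, with $c_b\in[-L,L]^2$. Its orientation is arbitrary, and its semi-axes are $a$ and $1/a$ for some $a\in[1,\Lambda]$. Equivalently, $G_b$ is symmetric and
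$$2\le\operatorname{tr}G_b\le\Lambda+1/\Lambda,\qquad\det G_b=1.\tag{9}$$

A beam is either unused or assigned to a reflector in $R$. We may assume $|R|\le|B|$. Two beams on the same reflector must not overlap after enlargement by a factor $\kappa\ge1$. A station can be served by at most one beam, which must be used and must contain it. Each beam carries traffic at most $\gamma$. The objective is to maximize the traffic served.

The linearization of Duguet et al. [2022] has $p$ coverage constraints for each combination of a station, a beam, a shape and an angle. It also has separation constraints for every pair of beams.

Call a layout *$\epsilon$-feasible* if it satisfies the conditions above with three relaxations:

- $|\det G_b-1|\le\epsilon$;
- served stations lie in their beam enlarged by $1+\epsilon$;
- separation holds with $(1-\epsilon)\kappa$ in place of $\kappa$.

### 4.2 A Near-Linear Formulation

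**Theorem 4.1.** *Put $N=|S|+|B|$, and let $L\ge1$. There is a MILP of size $O(N\log(NL\Lambda\kappa/\epsilon))$ with the following properties. Every feasible layout gives a solution of the MILP. Every solution of the MILP gives an $\epsilon$-feasible layout. Both correspondences preserve the traffic served.*

*Proof.* A product of two variables bounded by $M\ge1$ can be relaxed to additive error $\eta$ with size $O(\log(2M/\eta))$. To do so, write one factor as a binary expansion plus a small remainder. Model the products with the bits by switches, and replace the product with the remainder by a variable in $[-\eta/2,\eta/2]$. We take $\eta$ to be a sufficiently small constant times $\epsilon/\Lambda$.

*Shapes.* Bound the entries of $G_b$ by $2\Lambda$. Impose (9), with the products in the determinant relaxed. Then $|\det G_b-1|\le\epsilon$, and the eigenvalues of $G_b$ lie in $[1/(4\Lambda),2\Lambda]$.

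*Separation.* Give each beam an integer $j_b\in\{1,\dots,|R|+|B|\}$, written in binary. A value $j_b\le|R|$ is a reflector, and a larger value means that the beam is unused. Translate the enlarged ellipse $c_b+\kappa G_bD$ horizontally by $(2L+4\kappa\Lambda)j_b$.

Ellipses with different values of $j_b$ cannot then overlap, and unused beams can be given distinct values. After scaling by $4\Lambda$, condition (3) holds for a container of size polynomial in $N$, $L$, $\Lambda$ and $\kappa$. Apply Theorem 2.5.

*Assignment.* Make one record for each beam, holding $c_b$, $G_b$ and a bit that says whether it is used. Make one record for each station, holding $X_s$ and $T_s$. Add a bit that distinguishes the two kinds of record. Pass all $N$ records through a permutation network, and require the first output to be a beam.

Each output position carries a *current beam* $(c,G)$, with its usage bit, and a *load* that is at most $\gamma$. At a beam record, the current beam becomes that beam and the load is reset to 0. At a station record, both are inherited from the previous position. A binary variable then decides whether the station is served, which is allowed only if the current beam is used.

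If the station is served, its traffic is added to the load and to the objective. We then also impose, with relaxed products,
$$Gy=X_s-c,\qquad y_1^2+y_2^2\le1,\qquad y\in[-1,1]^2.$$
These conditions imply $\|G^{-1}(X_s-c)\|\le1+O(\Lambda\eta)\le1+\epsilon$.

Every feasible assignment is represented by listing each beam followed by its stations, with the unserved stations last. The network has size $O(N\log N)$, and each position adds $O(\log(L\Lambda/\epsilon))$. □

## 5 Conclusion

Linearizing each separation constraint optimally does not give an optimal linearization of the model. For rectangles and for variable ellipses in a container of polynomial size, the whole system has a near-linear formulation, whose size is optimal when the container has room for the configurations of Theorem 2.7. For $N$ equal disks, the necessary discrete information is one permutation and $N-1$ directions, up to $O(N)$ bits. For arbitrary systems of planar norm separation constraints in $n$ variables, the leading term in the accuracy is at most that of $\lfloor n/2\rfloor$ independent constraints.

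These results concern size only. The formulations rely on big-M constraints, no experiments are reported, and we make no claim about the strength of their linear relaxations or about solution times. Combining near-linear size with strong relaxations is the main practical question. On the theoretical side, we leave open whether the factor $(\log p)^{O(n)}$ in Theorem 3.1 can be removed, and whether arbitrary ellipsoids in $\mathbb R^3$ admit a near-linear formulation.
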